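# HOLES IN THE PROJECTIONS OF PROX-REGULAR SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear projection can destroy the uniform prox-regularity of a set by opening infinitely many gaps. We ask whether a generic choice of the projection prevents this, and count the holes of the image, that is, the bounded components of its complement. For a compact $r$-prox-regular set $S\subset\mathbb R^N$, $N\ge3$, with $r$-enlargement $U_r(S)$, the mean number of holes of the planar projections is at most $C_N(r^{-N}\operatorname{vol}U_r(S))^{2-2/N}$, and the exponent is optimal. For projections onto three-dimensional subspaces of $\mathbb R^N$, $N\geq4$, the mean can be infinite. For $4\le n<N$, we construct a prox-regular $C^2$ disc all of whose $n$-dimensional projections have infinitely many holes.

**Mathematics Subject Classification.** 49J52, 49J53, 53C65, 28A75.

## 1. INTRODUCTION

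### 1.1. Context of the paper

In Euclidean space, the uniformly prox-regular sets are the sets of positive reach of Federer [6]. This class is not stable under intersections, but the failure is exceptional: almost every affine section of a compact set of positive reach has positive reach ([6], Thm. 6.11).

Projections were studied by Adly, Nacry and Thibault [1] in connection with generalized equations. The solution set of $0\in F_1(x)+F_2(x)$ is the projection of $\operatorname{gph}F_1\cap\operatorname{gph}(-F_2)$. Theorem 6.5 of [1] gives its prox-regularity from that of the graphs, under an openness condition and the existence of a Lipschitz selection. Theorem 7.14 of [1] treats projections through a condition on the fibres. Example 7.12 of [1] exhibits an unbounded prox-regular set whose projection in one particular direction has infinitely many arbitrarily short gaps.

One may hope that the selection and fibre conditions can be replaced, as for sections, by genericity of the direction. Prox-regularity itself is still lost, since two skew segments may project onto a cross. But a compact prox-regular set has only finitely many holes, and one can ask whether at least this property survives.

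For closed curves in $\mathbb R^3$, the answer comes from knot theory. Buck and Simon [2] bounded the average crossing number of a smooth knot of length $\ell$ and reach $r$ by $C(\ell/r)^{4/3}$, and the exponent is optimal [3]. A generic diagram with $k$ crossings has $k+1$ holes. Other averaged hole counts are known for planar parallel sets [9], while failures of integrability for translates of sets of positive reach appear in [10]. We know of no earlier bound for the projections of general prox-regular sets, where there are no crossings to count and the boundary of the image may have infinitely many corners.

### 1.2. Contributions of the paper

Let $H_n(S)$ be the mean number of holes of the orthogonal projections of a compact set $S\subset\mathbb R^N$ onto $n$-dimensional subspaces, where $2\le n<N$.

- **For $n=2$**, every compact $r$-prox-regular set satisfies
$$H_2(S)\le C_N\big(r^{-N}\operatorname{vol}U_r(S)\big)^{2-2/N}$$
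(Theorem 5.4). The exponent is optimal for every $N$ (Example 5.5). For a knot in $\mathbb R^3$ this is the four-thirds law, which thus extends to all compact prox-regular sets in all ambient dimensions.
- **For $n=3$**, there is a compact uniformly prox-regular set with $H_3(S)=+\infty$. All moments of order greater than $3/4$ are infinite (Theorem 6.1).
- **For $n\ge4$**, there is a prox-regular $C^2$ disc whose projections have infinitely many holes in *every* direction (Theorem 6.3).

Hence $H_n$ is finite on all compact uniformly prox-regular sets exactly when $n=2$.

Bounding the topology of an image through double points is an idea from tame geometry [8]. The main task here is to isolate the double points that matter and to count them with no smoothness assumption.

### 1.3. Organization of the paper

Section 2 applies the results to generalized equations, and Section 3 fixes the notation. Section 4 describes a planar projection near a point. Section 5 proves the planar bound and its optimality. Section 6 contains the constructions for $n\geq3$.

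## 2. APPLICATION TO GENERALIZED EQUATIONS

Let $G\subset\mathbb R^n\times\mathbb R^m$, $m\geq1$, be nonempty, compact and uniformly prox-regular. For a rotation $R$, let $F_R$ be the multimapping with graph $RG$. Put $F\equiv\mathbb R^m$ and
$$\Sigma_R:=\{x\in\mathbb R^n:0\in F_R(x)+F(x)\}.$$

**Proposition 2.1.** *For every $R$, the pair $(F_R,F)$ satisfies all the assumptions of* ([1], Thm. 6.5(B)), *except possibly the existence of a selection. Further:*

(a) *if $n=2$, then $\Sigma_R$ has finitely many holes for almost every $R$;*

(b) *if $n\ge4$, one can choose $G$ so that $\Sigma_R$ has infinitely many holes for every $R$.*

*Proof.* Since $\operatorname{gph}(-F)$ is the whole space, the openness condition (6.6) of [1] holds whenever $\alpha=\beta$. The inequality (6.7) of [1] then holds with $s=4$ and $\alpha$ small. The set $\Sigma_R$ is the projection of $RG$ onto $\mathbb R^n$, so Theorems 5.4 and 6.3 give (a) and (b). □

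## 3. NOTATION AND PRELIMINARIES

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $\mathbb B$ for the closed unit ball, $d_S$ for the distance to $S$, and $U_r(S):=\{d_S<r\}$. A nonempty closed set $S$ is *$r$-prox-regular* when each point of $U_r(S)$ has a unique nearest point $P_S(x)$ in $S$. We use the following facts from [6] (4.8, 4.9 and 4.19).

- If $S$ is $r$-prox-regular, then $P_S$ is continuous on $U_r(S)$. For $w\in U_r(S)$, $x\in S$ and $v:=w-P_S(w)$,
$$\langle v,x-P_S(w)\rangle\le\frac{\|v\|}{2r}\|x-P_S(w)\|^2.\tag{3.1}$$
- If $S$ is $r$-prox-regular and $0<\varepsilon<r$, then $S+\varepsilon\mathbb B$ is $(r-\varepsilon)$-prox-regular.
- The image of a compact convex set under a $C^2$ diffeomorphism of $\mathbb R^N$ is uniformly prox-regular.

A finite disjoint union of compact uniformly prox-regular sets is clearly uniformly prox-regular.

For a compact set $A\subset\mathbb R^n$, let $h(A)\in[0,+\infty]$ be its number of holes. If $A\subset A'$ are compact, each hole of $A$ not contained in $A'$ contains a hole of $A'$. Therefore
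$$h(A)\le h(A')\quad\text{if }\operatorname{int}A'=\emptyset,\tag{3.2}$$
$$h(A)\le\liminf_k h(A_k)\quad\text{if }A\subset A_k\subset A+k^{-1}\mathbb B.\tag{3.3}$$
A semicontinuity property of this kind is also used in [9].

Matrices carry the Frobenius norm, and $\mathcal L_n$ is the closed unit ball of $\mathbb R^{n\times N}$. For compact $S$, the function $L\mapsto h(LS)$ is Borel, because its value is determined by which rational polygonal paths avoid $LS$. For surjective $L$, it depends only on $\ker L$. Thus $H_n(S)$ is the mean of $h(LS)$, whether $L$ is uniform on $\mathcal L_n$ or standard Gaussian.

**Lemma 3.1.** *Let $S$ be $1$-prox-regular.*

(a) *For $x,q\in S$ with $\|x-q\|\le1$, the path $\gamma_{x,q}(t):=P_S((1-t)x+tq)$, $t\in[0,1]$, satisfies*
$$\|\gamma_{x,q}(t)-x-t(q-x)\|\le t\|q-x\|^2.$$

(b) *If $p\in S$ and $L\in\mathcal L_2$, the image under $L$ of a loop in $S\cap B(p,1)$ has winding number zero about each point outside $LS$.*

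*Proof.* (a) Put $v:=(1-t)x+tq-\gamma_{x,q}(t)$, so that $\|v\|\le1/2$. Applying (3.1) to $x$ and $q$, with weights $1-t$ and $t$, gives
$$2\|v\|\le\|v\|^2+t(1-t)\|q-x\|^2.$$
The claim follows from $\|v\|^2\le\|v\|$.

(b) Contract the loop in $B(p,1)$ and apply $LP_S$. □

## 4. LOCAL BEHAVIOUR OF PLANAR PROJECTIONS

From here through Lemma 5.3, $N\ge3$ and $S\subset\mathbb R^N$ is a compact $1$-prox-regular set which is a union of closed balls of positive radius. We put $M:=\operatorname{vol}U_1(S)\geq\operatorname{vol}\mathbb B$. The letter $C$ denotes constants depending only on $N$.

Let $\Theta\subset\mathbb R^2$ consist of the eight unit vectors whose arguments are multiples of $\pi/4$. For $u\in\Theta$, denote by $u^*$ and $u^\perp$ its rotations by $\pi/4$ and $\pi/2$.

**Definition 4.1.** A pair $(L,p)\in\mathcal L_2\times S$ is *wide at scale* $\delta>0$ if there are $q^\pm\in S\cap B[p,\delta]$ such that the vectors $z^\pm:=L(q^\pm-p)$ satisfy
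$$\|z^\pm\|\ge144\delta^2\quad\text{and}\quad\langle z^+,z^-\rangle\le0.$$

This forces $\delta\le1/144$. If $L$ is surjective, $(L,p)$ is wide at all sufficiently small scales. Indeed, $p$ lies in a ball contained in $S$. The directions pointing from $p$ into that ball include an open half-space, whose image contains two nonzero orthogonal vectors.

**Lemma 4.2.** *If $(L,p)$ is not wide at scale $\delta$, there is $v\in\Theta$ such that*
$$\langle w,L(x-p)\rangle\le144\delta^2\quad\text{for all }w\in\{v,v^*\},\ x\in S\cap B[p,\delta].$$

*Proof.* Those vectors $L(x-p)$ which have norm at least $144\delta^2$ make pairwise acute angles. They therefore lie in a closed sector of angle $\pi/2$. The polar sector contains two consecutive elements of $\Theta$. □

**Lemma 4.3.** *Let $(L,p)$ be wide at scale $\delta$.*

(a) *If $p'\in S\cap B[p,\delta]$ and $Lp'=Lp$, there is a path in $S$ from $p$ to $p'$ whose image has winding number zero about each point outside $LS$.*

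(b) *If $Lp\in\operatorname{bdry}LS$, there is $u\in\Theta$ such that*
$$\langle u^\perp,L(x-p)\rangle\le4|\langle u,L(x-p)\rangle|\tag{4.1}$$
*for all $x$ in $W:=\{x\in S\cap B[p,\delta]:\|L(x-p)\|\le5\delta^2\}$.*

*Proof.* Choose $u\in\Theta$ within angle $\pi/8$ of the bisector of $z^+$ and $-z^-$. Then
$$\pm\langle u,z^\pm\rangle\ge\cos(3\pi/8)\|z^\pm\|\ge\|z^\pm\|/3.$$
Use coordinates $(z_1,z_2)$ in the basis $(u,u^\perp)$. Put $z(x):=L(x-p)$ and $K^\pm:=\{z:\pm z_1>\|z\|/4\}$.

For $x\in W$ and $t\in\,]0,1]$, Lemma 3.1(a) gives
$$z(\gamma_{x,q^\pm}(t))=z(x)+t(z^\pm+e)\quad\text{with }\|e\|\le9\delta^2.$$
Since $\|z^\pm\|/12\ge12\delta^2>\frac54\|e\|$, we obtain
$$z(\gamma_{x,q^\pm}(t))\in z(x)+K^\pm.\tag{4.2}$$
All these paths stay in $B(p,1)$.

(a) Join $p$ to $p'$ through $q^+$, and also through $q^-$, using the above paths. By (4.2), their images under $z$ are loops in the convex sets $K^+\cup\{0\}$ and $K^-\cup\{0\}$. By Lemma 3.1(b), the two loops have the same winding number about any point outside $z(S)$. Such a point misses one of the two convex sets, so this number is zero.

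(b) Suppose that (4.1) fails for both $u$ and $-u$. Then there are $x,x'\in W$ with
$$z_2(x)>4|z_1(x)|\quad\text{and}\quad z_2(x')<-4|z_1(x')|.$$
On $K^\pm$ one has $|z_2|<4|z_1|$. By (4.2), the image of the path $q^-\to x\to q^+$ therefore avoids $\{0\}\times\,]-\infty,0]$. Likewise, the image of $q^+\to x'\to q^-$ avoids $\{0\}\times[0,+\infty[$.

As $z_1^-<0<z_1^+$, the resulting loop has winding number $-1$ about $0$, hence about all nearby points. By Lemma 3.1(b), these points belong to $z(S)$. This contradicts $Lp\in\operatorname{bdry}LS$. □

We now sort the pairs $(L,p)$ into countably many classes. For each $\delta=2^{-j}$, $j\geq1$, fix a grid of closed cubes of diameter $\delta$ in $\mathbb R^N$. Let $\mathcal Q_\delta$ be the family of those which meet $S$. A cube $Q$ has centre $x_Q$ and diameter $\delta_Q$. Put $\Lambda:=144\cdot200^2$.

For $Q\in\mathcal Q_\delta$ and $v\in\Theta$, define $b(L)=b_{Q,v}(L)\in\mathbb R^2$ by
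$$\langle w,b(L)\rangle=\max_{x\in S\cap Q}\langle w,L(x-x_Q)\rangle\quad\text{for }w\in\{v,v^*\}.$$
Every $z\in\mathbb R^2$ satisfies $\|z\|\le3\max\{|\langle v,z\rangle|,|\langle v^*,z\rangle|\}$, so $b$ is $3\delta$-Lipschitz. For $p\in S\cap Q$, set
$$\rho(L,p):=L(p-x_Q)-b(L).$$

**Definition 4.4.** A *type* is a quadruple $\tau=(Q,u,v,E)$, where $Q\in\mathcal Q_\delta$, $u,v\in\Theta$, and $E$ is a square meeting $B[0,3\Lambda\delta^2]$ in a fixed planar grid of closed squares of diameter $\delta^2$. A pair $(L,p)$ *has type* $\tau$ if:

(i) $p\in S\cap Q$, the pair is wide at scale $\delta$, and (4.1) holds on $W$;

(ii) $\langle w,L(x-p)\rangle\le\Lambda\delta^2$ for all $w\in\{v,v^*\}$ and $x\in S\cap B[p,\delta]$;

(iii) $\rho(L,p)\in E$.

Each cube carries at most $C$ types. Conditions (i) and (ii) imply $\|\rho(L,p)\|\le3\Lambda\delta^2$, so that (iii) then holds for some admissible $E$. The pairs of a given type form a Borel set.

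**Lemma 4.5.** *If $(L,p)$ and $(\tilde L,\tilde p)$ have the same type, then $\Delta:=\rho(\tilde L,\tilde p)-\rho(L,p)$ satisfies*
$$\|\Delta\|\le5|\langle u,\Delta\rangle|+20\delta\|L-\tilde L\|.$$

*Proof.* Put $\sigma:=\|L-\tilde L\|$. By (iii), $\|\Delta\|\le\delta^2$, so we may assume $\sigma\le\delta$. The vector
$$L(\tilde p-p)-\Delta=(L-\tilde L)(\tilde p-x_Q)+b(\tilde L)-b(L)$$
has norm at most $4\delta\sigma$. Hence $\|L(\tilde p-p)\|\le5\delta^2$, and (4.1) applies with $x=\tilde p$. It yields
$$\langle u^\perp,\Delta\rangle\le4|\langle u,\Delta\rangle|+20\delta\sigma.$$
Exchanging the two pairs gives the same bound for $-\langle u^\perp,\Delta\rangle$. □

## 5. THE MEAN NUMBER OF HOLES IN THE PLANE

We first show that condition (ii) is rarely satisfied. For $Q\in\mathcal Q_\delta$, let $\mathcal N_Q$ be the set of $a\in\mathbb B\subset\mathbb R^N$ for which some $p\in S\cap Q$ satisfies
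$$\langle a,x-p\rangle\le\Lambda\delta^2\quad\text{for all }x\in S\cap B[p,\delta].\tag{5.1}$$
Fix a maximal $\delta$-separated subset of $\mathcal N_Q$, and let $k_Q$ be its cardinality. Define the weight
$$\mu_Q:=\delta^2\min\{1,k_Q\delta^{N-1}\}.$$

**Lemma 5.1.** *One has $\sum_{Q\in\mathcal Q_\delta}\mu_Q\le CM\delta$. The sum over the cubes of $\mathcal Q_\delta$ with centres in a given unit ball is at most $C\delta$.*

*Proof.* For each $Q$ and each of its $k_Q$ chosen vectors $a$, select $p$ as in (5.1) and put $y:=p+a/4$. Consider two such triples $(Q,a,p)$ and $(\tilde Q,\tilde a,\tilde p)$ with $\|y-\tilde y\|\le\delta$. Then $\ell:=\|p-\tilde p\|\le1$.

Suppose $\ell>\delta$. By Lemma 3.1(a), the point $\gamma_{p,\tilde p}(\delta/(2\ell))$ lies in $B[p,\delta]$, and (5.1) at this point gives
$$\langle a,\tilde p-p\rangle\le2\Lambda\delta\ell+\ell^2.$$
Together with the symmetric inequality, this yields
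$$\delta\ell\ge\langle\tilde y-y,\tilde p-p\rangle\ge\ell^2/2-\Lambda\delta\ell.$$
In all cases, then, $\ell\le C\delta$, and hence $\|a-\tilde a\|\le C\delta$. Given the first triple, there are at most $C$ possibilities for the second.

The balls $B[y,\delta/2]$ thus have overlap at most $C$. They lie in $U_1(S)$, so $\sum k_Q\le CM\delta^{-N}$. For the restricted sum they lie in a ball of radius $2$, so $\sum k_Q\le C\delta^{-N}$. It remains to use $\mu_Q\le k_Q\delta^{N+1}$. □

Call two cubes *separated* if $\|x_Q-x_{Q'}\|\ge49(\delta_Q+\delta_{Q'})$.

**Lemma 5.2.** *The sum over all separated pairs of cubes, of all sizes, satisfies*
$$\sum_{Q,Q'}\frac{\mu_Q\mu_{Q'}}{\|x_Q-x_{Q'}\|^2}\le CM^{2-2/N}.$$

*Proof.* Put $\eta:=1/(N-1)\in\,]0,1[$. Let $\mu(x,t)$ be the total weight of the cubes with diameter at most $t$ and centre in $B[x,t]$.

For $t\le1$, the cubes of diameter $\delta$ contribute at most $C\min\{\delta,t^N\delta^{2-N}\}$. This follows from Lemma 5.1 and from $\mu_Q\le\delta^2$. Splitting the dyadic sum at $\delta=t^{1+\eta}$ gives $\mu(x,t)\le Ct^{1+\eta}$. For $t\ge1$, Lemma 5.1 gives $\mu(x,t)\le C\min\{t^N,M\}$.

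Fix $Q\in\mathcal Q_\delta$, and group the cubes $Q'$ separated from it by dyadic distance $t$. Then
$$\sum_{Q'}\frac{\mu_{Q'}}{\|x_Q-x_{Q'}\|^2}\le4\sum_{t\ge\delta}\frac{\mu(x_Q,t)}{t^2}\le C\big(\delta^{\eta-1}+M^{1-2/N}\big).$$
Multiply by $\mu_Q$ and sum over $Q$. By Lemma 5.1, the total is at most
$$CM\sum_\delta\big(\delta^\eta+\delta M^{1-2/N}\big)\le CM^{2-2/N}.\qquad\square$$

Let $\tau=(Q,u,v,E)$ and $\tau'=(Q',u',v',E')$ be types with separated cubes. Let $\nu_{\tau,\tau'}(L)$ be the number of points $z\in\mathbb R^2$ of the form $z=Lp=Lp'$, with $(L,p)$ of type $\tau$ and $(L,p')$ of type $\tau'$. The sets $\{\nu_{\tau,\tau'}\ge k\}$ are projections of Borel sets, so $\nu_{\tau,\tau'}$ is Lebesgue measurable.

**Lemma 5.3.** *With $D:=\|x_Q-x_{Q'}\|$, one has*
$$\int_{\mathcal L_2}\nu_{\tau,\tau'}(L)\,dL\le C\,\frac{\mu_Q\mu_{Q'}}{D^2}.$$

*Proof.* Primes refer to $\tau'$. Put $e:=(x_{Q'}-x_Q)/D$, and decompose $L=L_0+we^T$ with $L_0e=0$ and $w\in\mathbb R^2$.

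Fix $L_0$. For a configuration $(w,p,p')$ as in the definition of $\nu_{\tau,\tau'}$, the equality $Lp=Lp'$ reads
$$Dw=\rho(L,p)-\rho'(L,p')+b(L)-b'(L).$$
Put $s:=\langle u,\rho(L,p)\rangle$ and $s':=\langle u',\rho'(L,p')\rangle$. By (iii), the pair $(s,s')$ lies in a fixed rectangle of area at most $\delta^2\delta'^2$. For two configurations, Lemma 4.5 gives
$$D\|w-\tilde w\|\le5|s-\tilde s|+5|s'-\tilde s'|+23(\delta+\delta')\|w-\tilde w\|.$$
As $23(\delta+\delta')\le D/2$, the vector $w$ is a $15/D$-Lipschitz function $\Phi$ of $(s,s')$. Extend $\Phi$ to the rectangle by Kirszbraun's theorem.

For fixed $w$, Lemma 4.5 shows that $s$ determines $\rho(L,p)$, hence $Lp$. So $\nu_{\tau,\tau'}(L)\le\operatorname{card}\Phi^{-1}(w)$. The area formula ([7], 3.2.3) yields
$$\int\nu_{\tau,\tau'}(L_0+we^T)\,dw\le225\,\delta^2\delta'^2/D^2.\tag{5.2}$$

It remains to measure the set of $L_0$ for which a configuration exists. Choose $v''\in\{v',v'^*\}$ not parallel to $v$. By (ii), a configuration requires $L^Tv\in\mathcal N_Q$ and $L^Tv''\in\mathcal N_{Q'}$. Hence $L_0^Tv$ and $L_0^Tv''$ lie in the projections of these two sets onto $e^\perp$.

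The first projection lies in the unit ball and is covered by $k_Q$ balls of radius $\delta$. Its outer measure is therefore at most $C\mu_Q/\delta^2$, and similarly for the second. The linear isomorphism $L_0\mapsto(L_0^Tv,L_0^Tv'')$ has Jacobian at least $1/C$. The relevant $L_0$ thus form a set of outer measure at most $C\mu_Q\mu_{Q'}/(\delta^2\delta'^2)$. Combining this with (5.2) finishes the proof. □

We can now prove the planar bound.

**Theorem 5.4.** *Let $N\ge3$ and $r\in\,]0,+\infty[$. Every compact $r$-prox-regular set $S\subset\mathbb R^N$ satisfies*
$$H_2(S)\le C_N\big(r^{-N}\operatorname{vol}U_r(S)\big)^{2-2/N},$$
*where $C_N$ depends only on $N$. In particular, almost every planar projection of $S$ has finitely many holes.*

*Proof.* By scaling, take $r=2$. For $0<\varepsilon\le1$, the set $S+\varepsilon\mathbb B$ satisfies the standing assumptions of Section 4, and its $1$-enlargement lies in $U_2(S)$. By (3.3) and Fatou's lemma, it suffices to prove $H_2(S)\le CM^{2-2/N}$ under those assumptions. By Lemmas 5.2 and 5.3, it suffices in turn to show that every surjective $L\in\mathcal L_2$ satisfies
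$$h(LS)\le CM+\sum_{\tau,\tau'}\nu_{\tau,\tau'}(L),\tag{5.3}$$
the sum being over types with separated cubes.

Identify $\mathbb R^2$ with $\mathbb C$. Suppose that $LS$ has distinct holes $V_1,\dots,V_k$, with $k$ greater than the right-hand side of (5.3). Choose $\zeta_j\in V_j$. For $c\in\mathbb Z^k$, put
$$f_c(z):=\prod_j(z-\zeta_j)^{c_j}.$$

*Step 1: an argument of $f_c\circ L$ on $S$.* The open unit balls $B_i$ centred at a maximal $1$-separated subset of $S$ cover $S$. At most $CM$ pairs of them intersect. On $B_i$, choose a continuous argument $\theta_{ij}$ of $LP_S(\cdot)-\zeta_j$.

The differences $\theta_{ij}-\theta_{i'j}$ are constant multiples of $2\pi$ on the convex set $B_i\cap B_{i'}$. Thus, if $c$ satisfies at most $CM$ homogeneous linear equations with integer coefficients, the functions $\sum_jc_j\theta_{ij}$ agree on overlaps. They then define a continuous argument $\theta_c$ of $f_c\circ L$ on $S$, which is additive in $c$. By Lemma 4.3(a),
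$$\theta_c(p)=\theta_c(p')\quad\text{if }Lp=Lp'\text{ and }(L,p)\text{ is wide at some scale }\delta\ge\|p-p'\|.\tag{5.4}$$

*Step 2: choice of $c$.* For each triple $(\tau,\tau',z)$ counted in (5.3), choose one corresponding pair $(p,p')$ and impose $\theta_c(p)=\theta_c(p')$. This is one more homogeneous linear equation with integer coefficients. By (5.4), the equality then holds for every pair corresponding to that triple. There are fewer than $k$ equations in all, so some $c\ne0$ satisfies them.

*Step 3: $\theta_c$ is constant on the fibres over $\operatorname{bdry}LS$.* Let $p,p'\in S$ satisfy $Lp=Lp'\in\operatorname{bdry}LS$ and $\ell:=\|p-p'\|>0$. If $(L,p)$ or $(L,p')$ is wide at scale $\ell$, apply (5.4).

Otherwise, let $\delta\le\ell/100$ be the largest power of $2$ in this range at which $(L,p)$ is wide. The pair fails to be wide at some scale in $[\delta,200\delta]$: take $2\delta$ if $2\delta\le\ell/100$, and take $\ell$ otherwise. By Lemmas 4.2 and 4.3(b), $(L,p)$ has a type whose cube has diameter $\delta$.

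The same holds for $(L,p')$, with some $\delta'\le\ell/100$. The centres of the two cubes are at distance at least
$$\ell-(\delta+\delta')/2\ge49(\delta+\delta').$$
The cubes are therefore separated, and Step 2 gives $\theta_c(p)=\theta_c(p')$.

*Step 4: contradiction.* By compactness, $\theta_c$ descends to a continuous argument of $f_c$ on $\operatorname{bdry}LS$. We conclude as in Eilenberg's classical separation criterion [5]. By Tietze's theorem, there is a continuous $g:\mathbb C\to\mathbb C$ with $f_c=e^g$ on $\operatorname{bdry}LS$.

Take $j$ with $c_j\ne0$. The function equal to $f_ce^{-g}$ on $V_j\setminus\{\zeta_j\}$ and to $1$ outside $V_j$ is continuous and has no zeros on $\mathbb C\setminus\{\zeta_j\}$. Its winding number is $c_j$ along small circles about $\zeta_j$ and $0$ along large ones, which is impossible. This proves (5.3). □

The following example shows that the exponent cannot be lowered. Packed families of curves also give the extremal examples for knots [3].

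**Example 5.5.** For $k\ge2$ and $a\in\{1/k,2/k,\dots,1\}^{N-1}$, consider the segments
$$I_a:=[-2,2]\times\{a\},\qquad J_a:=\{a_1\}\times[-2,2]\times\{(-a_2,\dots,-a_{N-1})\}.$$
Their mutual distances are at least $1/k$. Their union $S_k$ is thus $r$-prox-regular with $r=1/(2k)$, and $r^{-N}\operatorname{vol}U_r(S_k)\le Ck^N$.

The projection onto the first two coordinates makes every $I_a$ cross every $J_b$ transversally, at distance at least $1$ from the endpoints. The crossings persist for all $L$ in a neighbourhood of this projection which is independent of $k$. For almost every such $L$, the images of each family lie on $k^{N-1}$ distinct parallel lines. They enclose $(k^{N-1}-1)^2$ parallelograms. Hence
$$H_2(S_k)\ge c_Nk^{2N-2}\ge c_N'\big(r^{-N}\operatorname{vol}U_r(S_k)\big)^{2-2/N}$$
with constants $c_N,c'_N>0$.

**Remark 5.6.** Exceptional directions do occur in Theorem 5.4. Place the graph of the $C^2$ function $x^6(1-\cos(1/x))$, $|x|\le1$, of ([1], Example 6.1) in the plane $x_3=0$. Add the segment $[-1,1]\times\{(0,1)\}$. The vertical projection of this prox-regular set has infinitely many holes.

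## 6. COUNTEREXAMPLES IN HIGHER DIMENSIONS

For $n=3$ we use a semiconvex function with many sharp creases. Seen in a generic direction, creases at different depths interlace and form a much finer grid.

**Theorem 6.1.** *For every $N\ge4$, there is a compact uniformly prox-regular set $S\subset\mathbb R^N$ such that*
$$\int_{\mathcal L_3}h(LS)^s\,dL=+\infty\quad\text{for all }s>3/4.$$
*In particular, $H_3(S)=+\infty$.*

*Proof.* The restriction of a standard Gaussian matrix to $\mathbb R^4$ is standard Gaussian, so we may take $N=4$. Write points as $(w,t)$, with $w=(x,y)\in\mathbb R^2\times\mathbb R$.

*Step 1: the creases.* For $k\ge1$, put $\ell_k:=4^{-k}$, $m_k:=2^{k^2}$ and $\delta_k:=\ell_k/m_k$. Let $Z_k\subset\mathbb R^3$ be the union, over $1\le i,j\le m_k$, of the segments
$$\{10\ell_k+i\delta_k\}\times[-2\ell_k,2\ell_k]\times\{j\delta_k\},\qquad[8\ell_k,12\ell_k]\times\{-i\delta_k\}\times\{-j\delta_k\}.$$
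The set $Z:=\{0\}\cup\bigcup_kZ_k$ is compact. Each segment of $Z_k$ is at distance at least $\delta_k$ from the rest of $Z$. Define
$$g(w):=\sup_{c\in\mathbb R^3}\big(\min\{1,d_Z(c)\}^2-\|w-c\|^2\big).$$
Then $g+\|\cdot\|^2$ is convex, $\min\{1,d_Z\}^2\le g\le1$, and $g=0$ on $Z$. We claim that
$$g(w)\ge\tfrac12\delta_k\min\{d_Z(w),\delta_k/2\}\quad\text{if }d_{Z\setminus Z_k}(w)\ge\delta_k.\tag{6.1}$$
Only the case $0<\sigma:=d_Z(w)<\delta_k/2$ needs proof. The nearest point $\bar w$ of $w$ in $Z$ then lies on a segment of $Z_k$. The point $c:=\bar w+\delta_k(w-\bar w)/(2\sigma)$ satisfies $d_Z(c)=\delta_k/2$. Hence $g(w)\ge\sigma(\delta_k-\sigma)\ge\sigma\delta_k/2$.

*Step 2: the set.* Put $X:=[-4,4]^2\times[-\frac12,\frac12]$, which contains $Z$. Let $S:=S_1\cup S_2$, where
$$S_1:=\{(w,t):w\in X,\ g(w)\le t\le40-\|w\|^2\},\qquad S_2:=[-5,5]^2\times\{(-1,0)\}.$$
The diffeomorphism $(w,t)\mapsto(w,t+\|w\|^2)$ maps $S_1$ onto a compact convex set. Since $S_2$ is convex and disjoint from $S_1$, the set $S$ is uniformly prox-regular. Note that $S_1$ contains $X\times\{1\}$ and $Z\times[0,7]$.

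*Step 3: a fine grid.* Fix $k$ and drop the index from $\ell_k,m_k,\delta_k$. Call $q\in[0,1]^2$ *good* if
$$d_{\mathbb Z}(jq_i)\ge\frac1{4m}\quad\text{for }1\le j<m,\ i=1,2.$$
Each $j$ excludes a set of $q_i$ of measure $1/(2m)$, so the good $q$ have measure at least $1/4$.

Fix a good $q$. Put $\pi_q(x,y):=x-yq$, a linear map of norm less than $2$. The set $\pi_qZ_k$ consists of vertical segments with abscissae $10\ell+(i-jq_1)\delta$ and horizontal segments with ordinates $-(i-jq_2)\delta$. They all cross the square $[9\ell,11\ell]\times[-\ell,\ell]$ completely. In each family, the $m^2$ positions are $\delta/(4m)$-separated. We obtain $(m^2-1)^2$ rectangles with disjoint interiors and with boundaries in $\pi_qZ_k$.

Let $\xi$ be the centre of one of them. Its distance to $\pi_qZ_k$ is at least $\delta/(8m)$. The abscissae of $\pi_qZ_{k'}$ lie in $[8\ell_{k'},13\ell_{k'}]$, so its distance to $\pi_q(Z\setminus Z_k)$ is at least $5\ell$. By (6.1),
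$$g(w)\ge\frac{\delta^2}{32m}\quad\text{whenever }\pi_qw=\xi.\tag{6.2}$$

*Step 4: the holes.* For $0<a<\delta^2/(100m)$, put $L(x,y,t):=(x-yq,\,t-ay)$. Let $T$ be one of the rectangles, with centre $\xi$. The boundary of the box $T\times[a,1]$ lies in $LS$:

- the bottom lies in $LS_2$;
- the top lies in the image of $[-4,4]^2\times\{(0,1)\}$;
- the sides lie in $L(Z_k\times[0,7])$.

The interior point $(\xi,2a)$ is not in $LS_2$. If it were $L(w,t)$ with $(w,t)\in S_1$, we would have $g(w)\le t\le5a/2$, contrary to (6.2). Each box therefore contains a hole, and $h(LS)\ge(m^2-1)^2\ge m^4/2$.

The kernel of $L$ is spanned by $(q,1,a)$. In the chart $(q,a)\in[0,1]^3$, the invariant measure on lines has density bounded below. Our parameters fill a set of measure at least $\ell^2/(400m^3)$. The integral in the statement is thus at least $c_s16^{-k}2^{(4s-3)k^2}$ for every $k$, with $c_s>0$. Let $k\to\infty$. □

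For $n\ge4$, we use a self-similar function of the kind familiar from counterexamples to the Morse–Sard theorem, which go back to Whitney [11].

**Lemma 6.2.** *For $p\ge3$, there is a nonnegative $C^2$ function $f$ on $\mathbb R^p$, supported in $[0,1]^p$, such that $\{f>c\}$ has infinitely many components for every $c\in\,]0,1[$.*

*Proof.* Put $\beta:=1/16000$ and $\lambda:=1/120$. Let $b_1,\dots,b_J$ list each of the numbers $0,\beta/2,\beta,\dots,1-\beta$ twice. Then $J=63998\le40^3$, so $]0,1[^p$ contains $J$ disjoint cubes $K_j=a_j+\lambda[0,1]^p$. Choose a smooth $f_0\ge0$, supported in $[0,1]^p$, with $f_0=b_j$ on $K_j$.

On the nonnegative $C^2$ functions supported in $[0,1]^p$, consider the map
$$\varphi\mapsto f_0+\beta\sum_j\varphi\big((\cdot-a_j)/\lambda\big).$$
It is a contraction, of ratio $\beta/\lambda^2=9/10$, for the complete metric $\sup\|D^2\varphi-D^2\psi\|$. Let $f$ be its fixed point. Since $\max f\ge1-\beta+\beta\max f$, we have $\max f\ge1$. So the least number $\kappa$ of components of $\{f>c\}$, over $c\in\,]0,1[$, is at least $1$.

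Each such $c$ lies in at least two of the intervals $]b_j,b_j+\beta[$. For these $j$, the set $\{f>c\}\cap K_j$ is a similar copy of $\{f>(c-b_j)/\beta\}$, and $f=b_j<c$ on $\operatorname{bdry}K_j$. Hence $\kappa\ge2\kappa$, so $\kappa=+\infty$. □

**Theorem 6.3.** *Let $4\le n<N$. There is a set $S\subset\mathbb R^N$ which is the image of a closed $(n-1)$-dimensional ball under a $C^2$ diffeomorphism of $\mathbb R^N$, and such that $h(LS)=+\infty$ for every linear surjection $L:\mathbb R^N\to\mathbb R^n$. This set is compact, contractible and uniformly prox-regular.*

*Proof.* Take $f$ from Lemma 6.2 with $p=n-1$, and fix $y_0\in\mathbb R^{N-n}$ of large norm. In $\mathbb R^p\times\mathbb R\times\mathbb R^{N-n}$, put
$$\Gamma_1:=\{(x,f(x),0):x\in[-1,2]^p\},\qquad\Gamma_2:=[-1,2]^p\times\{(0,y_0)\}.$$

Let $L(w,y):=w+Ay$, where the matrix $A$ satisfies $Ay_0\in\,]-1,1[^p\times\{c\}$ for some $c\in\,]0,1[$. Then $L\Gamma_1$ is a graph of $f$, and $L\Gamma_2$ is a horizontal plate at height $c$ covering $[0,1]^p$. Each component $V$ of $\{f>c\}$ gives a hole
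$$\{(x,t):x\in V,\ c<t<f(x)\}$$
of $L(\Gamma_1\cup\Gamma_2)$. There are thus infinitely many holes.

The kernels of these maps form a nonempty open subset of the Grassmannian, and finitely many rotations of this subset cover the Grassmannian. Take the corresponding rotated copies of $\Gamma_1\cup\Gamma_2$, translated far apart. For every surjective $L$, the image of one copy has infinitely many holes.

We now include all the pieces in one disc. They lie in balls of a common radius whose centres are as far apart as we wish. Let $\Gamma\subset\mathbb R^n\times\{0\}$ be the graph, over a large closed ball, of a finite sum of distant translates of $f$. We arrange that $\Gamma$ contains one translate of $\Gamma_1$ or $\Gamma_2$ for each piece, in balls of the same radius that are far from one another and from the previous balls.

Move these balls rigidly, one at a time and avoiding the others, so as to carry each translate onto its piece. Cutting off the velocity fields of these motions gives a smooth diffeomorphism $\Psi$ of $\mathbb R^N$ such that $S:=\Psi(\Gamma)$ contains all the pieces. The set $S$ has the required form. Since $\dim S=n-1$, each image $LS$ has empty interior, and (3.2) gives $h(LS)=+\infty$. □

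## 7. CONCLUDING REMARKS

For compact prox-regular sets, we have determined when the mean number of holes of the projections is always finite. It is so for planar projections, with the sharp exponent $2-2/N$, and it fails for $3\le n<N$. For $4\le n<N$, no choice of direction can replace the selection or fibre conditions of [1], even if one only asks for finitely many holes.

One question is left open. Theorem 6.1 gives an infinite mean for $n=3$, but it does not decide whether almost every three-dimensional projection of a compact prox-regular set has finitely many holes. We also do not know whether the exponent $3/4$ in that theorem can be lowered. For prox-regular sets in Hilbert spaces, where no invariant mean is available, we refer to [4] for the general theory.
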